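# Fast Best-in-Class Regret for Almost Every Contextual Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agnostic stochastic contextual bandits, in which a learner deploys policies from a given class and is compared with the best of them. For infinite classes, known regret bounds polynomially below $\sqrt T$ assume a low-noise condition, which is hard to justify once the class is misspecified. We show that outside a null set of environments no such condition is needed. Suppose the logits have entropy exponent $p<2$ and lie within $\epsilon$ of linear spaces of dimension $\epsilon^{-\tau}$. Then greedy importance-weighted risk minimization has regret $\widetilde O(T^\kappa)$, with $\kappa=(\frac12-\frac{2-p}{2\tau})_+$, for almost every mean loss in the sense of prevalence. This exponent is optimal for every $p\le\tau$. For Hölder logits the regret is polylogarithmic when $p\le1$ and $\widetilde O(T^{1-1/p})$ when $1<p<2$, which is faster than the rates previously obtained by assuming an error bound. We also treat policies with vanishing action probabilities and deterministic VC classes. The analysis bounds the regret in every environment by a localized Gaussian width of the square roots of the policies, and then bounds the average of that width by a Gaussian comparison.

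## 1 Introduction

Systems that assign treatments, prices or recommendations usually have to use a rule from a prescribed class $\Pi$, and there is rarely a reason to think that $\Pi$ contains the best of all rules. The agnostic contextual bandit models this situation. Nothing is assumed about the losses, and regret is measured against the best member of $\Pi$. In the worst case it grows at least like $\sqrt T$.

Girard et al. (2025) obtain faster best-in-class rates under a *Hölderian error bound* (HEB). This condition asks that the $\chi^2$-divergence between the best policy and any other be at most a power $\beta\le1$ of their difference in risk. For log-policies with entropy exponent $p>0$, their best rate is $T^{p/(2+p)}$, reached at $\beta=1$. They derive the HEB from realizability, a margin and overlap, and they verify it without realizability in a one-context example. This leaves a basic question: in the agnostic setting, is fast regret the exception or the rule?

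We prove that it is the rule. Under conditions on the policy class alone, the environments without a fast rate form a null set. Moreover, the typical rate can be much better than the one the HEB gives. The table lists regret bounds up to logarithms. For Hölder classes of smoothness $s$ in dimension $d$, we have $p=d/s$.

| Policy class | Girard et al., assuming the HEB with $\beta=1$ | This paper, almost every environment |
|---|---|---|
| Logits analytic in their parameters | $1$ | $1$ |
| Logits Lipschitz in $D$ parameters | $1$ | $T^{(1/2-1/D)_+}$ |
| Hölder logits, $p\le 1$ | $T^{p/(2+p)}$ | $1$ |
| Hölder logits, $1<p<2$ | $T^{p/(2+p)}$ | $T^{1-1/p}$ |
| Hölder probabilities, zeros allowed, $p<1$ | not covered | $T^{p/(1+p)}$ |
| VC dimension $D$, bounded disagreement coefficient | not covered | $T^{D/(2D+2)}$ |

The first four rows use only $O(\log T)$ calls to an ordinary cost-sensitive minimization oracle, with no variance penalty. The last two use a second algorithm, which knows the context distribution. We also prove matching lower bounds for our two main exponents, a finite-time version for small random perturbations of an arbitrary environment, and that error bounds themselves hold generically.

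**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 states the algorithms and results. Section 5 proves a master theorem for generic fast rates, and Section 6 applies it. The remaining proofs are in the appendix.

## 2 Related literature

Agnostic $\sqrt T$ regret goes back to Auer et al. (2002), Dudík et al. (2011) and Agarwal et al. (2014), and Bibaut et al. (2020) treat nonparametric classes. Faster rates have been derived from gaps and disagreement coefficients (Bietti et al., 2021; Foster et al., 2021), and from the HEB, which was introduced by Zenati et al. (2023). These parallel the margin and Bernstein conditions of statistical learning (Tsybakov, 2004; Koltchinskii, 2006). Without such conditions, Luedtke and Chambaz (2020) obtain offline excess risk $o_P(n^{-1/2})$, with no polynomial gain.

Averaging over environments is known to help in parametric models. Lai (1987) found Bayes regret of order $\log^2T$ for finitely many arms, and Atsidakou et al. (2023) give finite-time versions. Kannan et al. (2018) perturb the contexts of a well-specified linear model. In optimization, a generic linear tilt produces quadratic growth (Bolte et al., 2011) or an isolated optimum (Beier and Vöcking, 2006). These are finite-dimensional results. To our knowledge, generic rates for nonparametric agnostic classes are new.

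Our notion of a null set is due to Christensen (1972) and Hunt et al. (1992), and the thickness exponent to Hunt and Kaloshin (1999). We use an offset complexity in the spirit of Liang et al. (2015). The master theorem is related to Gaussian smoothing in follow-the-perturbed-leader (Abernethy et al., 2014), with the perturbation supplied by the environment. Our second algorithm combines policy elimination (Dudík et al., 2011), Gaussian-width designs (Wagenmaker et al., 2021) and the chained robust estimators of Bartl and Mendelson (2025).

## 3 Problem Setup

Contexts $X_t$ are i.i.d. with law $P_X$, and the context and action spaces are standard Borel. Policies are conditional densities $\pi(a\mid x)$ with respect to a fixed $\sigma$-finite measure on actions, which is the counting measure if there are finitely many. Let $\lambda$ be the product of $P_X$ and this measure on $\mathcal Z=\mathcal X\times\mathcal A$.

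As in Girard et al. (2025), the learner must deploy members of $\Pi$. In round $t$ it picks one on the basis of past rounds, possibly at random, and $\pi_t$ denotes the resulting mixture. It then sees $X_t$, draws $A_t$ from the chosen policy, and observes a loss $Y_t\in[-1,0]$ from a fixed kernel with mean $\mu(X_t,A_t)$. Define
$$R_\mu(\pi)=\int\mu\pi\,d\lambda,\qquad \mathrm{Regret}_T=\sum_{t=1}^T\Big(R_\mu(\pi_t)-\inf_\Pi R_\mu\Big).$$
The risk $R_\mu$ makes sense for every $\mu$ in the Banach space $\mathbb B$ of bounded measurable functions on $\mathcal Z$.

**Definition 3.1 (Almost every environment).** A subset of $\mathbb B$ is *shy* if it lies in a Borel set $E$ for which some tight random element $G$ of $\mathbb B$ satisfies $\Pr(\mu_0+G\in E)=0$ for all $\mu_0\in\mathbb B$. A statement holds for *almost every environment* if, for each $P_X$, it holds for all loss kernels whose mean lies outside a shy set.

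In finite dimension, shy means Lebesgue-null. In general, shy sets have empty interior and are closed under countable unions (Hunt et al., 1992). In particular, the set of means with values in $[-1,0]$ is not shy.

**Notation.** We write $\|\cdot\|$ for the norm of $L_2(\lambda)$ and $H(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|$ for the Hellinger distance. Let $W$ be the isonormal Gaussian process on a Hilbert space, and let $w(S)=\mathbb E\sup_{h\in S}W(h)$ be the Gaussian width. For a map $\psi$, $w(\psi)$ is the width of its range. Expected suprema are taken over finite subsets, and we often use $\operatorname{diam}S\le3w(S)$. Operations on sets, such as $\sqrt S$, act elementwise.

The symbol $\widetilde O$ hides constants and powers of logarithms that may depend on $\Pi$. In almost-everywhere statements the constant may also depend on the environment. Approximate minimizers are assumed to be selected measurably.

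## 4 Greedy Policy Learning

We first consider classes $\Pi=\Pi_1\cup\dots\cup\Pi_M$ with components of the form
$$\Pi_i=\{\pi_f:f\in\mathcal F_i\},\qquad \pi_f(a\mid x)\propto\rho_i(a\mid x)\,e^{f(x,a)}.$$
Here $\rho_i$ is a known reference policy, and the logits $\mathcal F=\bigcup_i\mathcal F_i\subset\mathbb B$ satisfy $\|f\|_\infty\le B$. Different components need not overlap. A softmax class with bounded logits has $M=1$.

**Algorithm 1.** Start with all components active and arbitrary $\hat\pi_i\in\Pi_i$. For $k=0,1,\dots$, set $n=2^k$ and $L_k=\log(M(k+2)^3/\delta)$, and do the following.

1. For each active $i$, play $\hat\pi_i$ for $n$ rounds. From these rounds form $\widehat R_i(\pi)=\frac1n\sum_t\frac{\pi}{\hat\pi_i}(A_t\mid X_t)Y_t$.
2. Replace $\hat\pi_i$ by a minimizer of $\widehat R_i$ over $\Pi_i$, up to error $1/n$, and let $\hat v_i$ be its value.
3. Deactivate $i$ if $\hat v_i$ exceeds the smallest active value by more than $2c\sqrt{L_k/n}$.

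The constant $c$ depends only on $\mathcal F$ and is fixed in Appendix A. When $M=1$, step 3 is void and there is nothing to tune.

### 4.1 Main regret bound

Both of our conditions concern the class only. Let $m(\epsilon,\mathcal F)$ be the least dimension of a subspace of $\mathbb B$ that comes within $\epsilon$ of every element of $\mathcal F$.

**Condition 4.1 (Entropy).** For some $p\in[0,2)$, $\log N(\epsilon,\mathcal F,\|\cdot\|_\infty)=\widetilde O(\epsilon^{-p})$.

**Condition 4.2 (Thickness).** For some $\tau\in[p,\infty)$, $m(\epsilon,\mathcal F)=\widetilde O(\epsilon^{-\tau})$.

Put
$$\kappa=\Big(\frac12-\frac{2-p}{2\tau}\Big)_+<\frac12,$$
so that $\kappa=0$ whenever $p+\tau\le2$.

**Theorem 4.3.** Under Conditions 4.1 and 4.2, for almost every environment, Algorithm 1 satisfies, with probability at least $1-\delta$ and simultaneously for all $T$,
$$\mathrm{Regret}_T=\widetilde O(T^\kappa).$$

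Call an exponent $\kappa$ *unavoidable* for a class if there is a $P_X$ with the following property. For every learner, even one that knows $P_X$ and $T$, the set of means $\mu$ for which losses in $\{-1,0\}$ give
$$\limsup_{T\to\infty}\frac{\log\mathbb E\,\mathrm{Regret}_T}{\log T}\ge\kappa$$
is not shy.

**Theorem 4.4 (Optimality).** Let $0\le p<2$ and $p\le\tau<\infty$, with $\kappa>0$. Then $\kappa$ is unavoidable for some two-action class with $M=1$ that satisfies Conditions 4.1 and 4.2. For every $p\in(0,2)$, the exponent $1/2$ is unavoidable for some class that satisfies Condition 4.1 alone.

Thus entropy does not determine the generic rate, and Condition 4.2 cannot be dropped. The next result is a finite-time version with a standard prior. It also shows that the phenomenon does not depend on losses being rough.

**Theorem 4.5 (Smoothed regret).** Let $M=1$, let $\mathcal A$ be finite, and let the logits $f(\cdot,a)$ lie in a ball of $C^s([0,1]^d)$ with $s>d/2$. Let $G(\cdot,a)$, $a\in\mathcal A$, be independent Matérn processes of smoothness $r>0$, and let $\mu=\mu_0+\sigma G$. Uniformly over $P_X$, $\mu_0\in\mathbb B$ and $\sigma\in(0,1]$, Algorithm 1 with $\delta=1/T$ satisfies
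$$\mathbb E\big[\mathrm{Regret}_T\,\mathbf 1\{-1\le\mu\le0\}\big]=\widetilde O\Big(\sigma^{-1}\,T^{\frac{(r+d-s)_+}{2r+d}}\Big).$$

The algorithm knows none of $\mu_0$, $\sigma$ and $r$. The exponent is below $1/2$ for every $r$.

### 4.2 Discussion of the conditions

The entropy condition of Girard et al. (2025) implies Condition 4.1. Indeed, cover $\log\Pi$ by finitely many unit balls, take a policy $\rho_i$ in each, and set $f=\log(\pi/\rho_i)$. The restriction $p\le\tau$ loses nothing, since a volume argument shows that thickness $\tau$ implies entropy exponent $\tau$. The usual classes have finite thickness.

- **Hölder logits.** Spline approximation gives $p=\tau=d/s$, so $\kappa=(1-s/d)_+$.
- **Analytic parametrizations.** Suppose $\theta\mapsto f_\theta(z)$ extends holomorphically to a fixed complex neighborhood of $[-1,1]^D$, with a bound uniform in $z$. Truncating its Chebyshev expansion gives $m(\epsilon,\mathcal F)=O(\log^D(e/\epsilon))$, so $\kappa=0$. This covers log-linear policies and tanh networks with bounded inputs and weights, and needs no identifiability.
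- **Lipschitz parametrizations.** With $D$ bounded parameters, the span of a net gives $p=0$ and $\tau=D$.

To see where $1-1/p$ comes from, take $m=\epsilon^{-p}$ equally likely cells, in each of which a policy can move by $\pm\epsilon$. After $n\ge m$ rounds, only cells with a gap below $\sqrt{m/n}$ are still decided wrongly. If the gaps are spread out, such cells make up a fraction $\sqrt{m/n}$ of the total. The excess risk is then about $\epsilon m/n$, which is at most $n^{-1}\vee n^{-1/p}$. A margin condition says how the gaps are spread. Our results show that a sufficient spread occurs by itself, in classes with no product structure.

### 4.3 Discussion of the Hölderian error bound

**Corollary 4.6 (Error bounds are generic).** The following hold for almost every environment, whenever a best policy $\pi^\star\in\Pi$ exists.

(a) Under Conditions 4.1 and 4.2 with $M=1$, for every $0<\beta<(1-2\kappa)/(1-\kappa)$,
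$$\int\frac{(\pi^\star-\pi)^2}{\pi}\,d\lambda\lesssim\big(R_\mu(\pi)-R_\mu(\pi^\star)\big)^\beta\quad\text{for all }\pi\in\Pi .$$

(b) If $\mathcal A$ is finite, $\Pi$ is deterministic and $N(\epsilon,\Pi,L_1(\lambda))=\widetilde O(\epsilon^{-D})$, then for every $0<\beta<2/(D+2)$,
$$P_X(\pi\ne\pi^\star)\lesssim\big(R_\mu(\pi)-R_\mu(\pi^\star)\big)^\beta\quad\text{for all }\pi\in\Pi .$$

Part (a) is the HEB. Part (b) is the Bernstein condition, and it applies to every binary class of VC dimension $D$ (Haussler, 1995).

For $p>0$, inserting (a) into existing regret bounds does not give Theorem 4.3. An error bound controls only the diameter of the set of near-optimal policies, whereas our proof controls its Gaussian width.

### 4.4 Classes without overlap

Now let $\Pi$ be any class on $K<\infty$ actions that is totally bounded in $L_1(\lambda)$, and suppose $P_X$ and $T$ are known. Importance weights may be unbounded even between nearby policies, so the learner has to explore. Let $S_0\subset\Pi$ be a minimal $1/T$-net in $L_1(\lambda)$, and put
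$$\gamma=\frac1{KT},\qquad\Lambda=\log\frac{8K^2T^3\log(e|S_0|)}{\delta}.$$

**Algorithm 2.** For $k=0,1,\dots$, as long as $\epsilon_k=2^{-k}>1/T$, do the following.

1. Choose $q_k\in\operatorname{conv}S_k$ to minimize $w_k=w\big(S_k/\sqrt{q_k+\gamma}\big)$.
2. Play $q_k$ for $n_k=1+\lceil c'\Lambda w_k^2/\epsilon_k^2\rceil$ rounds, where $c'$ is a universal constant. Estimate the risks as in Lemma B.1.
3. Let $S_{k+1}$ consist of the policies in $S_k$ whose estimate is within $\epsilon_k/4$ of the smallest.

Afterwards play any surviving policy. Stop at round $T$.

**Theorem 4.7.** For almost every environment and each $T$, Algorithm 2 satisfies the following with probability at least $1-\delta$.

(a) If $m(\epsilon,\Pi)=\widetilde O(\epsilon^{-\tau})$ with $\tau<1$, then $\mathrm{Regret}_T=\widetilde O(T^{\tau/(1+\tau)})$.

(b) Let $\Pi$ be as in Corollary 4.6(b). Suppose there is $\theta<\infty$ such that the members of any finite $S\subset\Pi$ disagree on a set of probability at most $\theta\operatorname{diam}_{L_1}S$. Then $\mathrm{Regret}_T=\widetilde O(T^{D/(2D+2)})$.

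Moreover, for each $\tau\in(0,1)$ the exponent in (a) is unavoidable for some class of that thickness.

## 5 A master theorem for generic fast rates

This section involves no algorithm. Let $S$ be a set of policies with a $\lambda$-integrable envelope $\bar\pi$, and write $\Delta(\pi)=R_\mu(\pi)-\inf_SR_\mu$. For real $n\ge1$, define the *offset width* and the *effective dimension*
$$\mathcal W_n(S,\mu)=\mathbb E\sup_{\pi\in S}\Big\{\frac{W(\sqrt\pi)}{\sqrt n}-\Delta(\pi)\Big\},\qquad \mathcal C_T(S,\mu)=1+\sup_{1\le n\le T}n\,\mathcal W_n(S,\mu).$$

The function $x\mapsto\mathbb E\sup_\pi\{xW(\sqrt\pi)-\Delta(\pi)\}$ is convex, even and zero at zero. So $\mathcal W_n$ is nonnegative and nonincreasing in $n$, and
$$\mathcal C_T\le1+2\sum_{n=2^k\le T}n\mathcal W_n.\tag{1}$$
Replacing $\mu$ by $\mu'$ changes $\mathcal W_n$ by at most $2\int|\mu-\mu'|\bar\pi\,d\lambda$.

**Lemma 5.1 (Localization).** If $\Delta\le u$ on $S'\subset S$, then $w(\sqrt{S'})\le\sqrt n\,(\mathcal W_n+u)$ for all $n\ge1$. If also $\mathcal C_T/T\le u\le1$, then $w(\sqrt{S'})\le2\sqrt{u\,\mathcal C_T}$.

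*Proof.* Restrict the supremum to $S'$. For the second claim take $n=\mathcal C_T/u\in[1,T]$, for which $\mathcal W_n\le u$. ∎

A vector $\mathbf b\in\mathbb B^m$ defines a random function $G=\langle g,\mathbf b\rangle$, where $g\sim N(0,I_m)$. Adding $G$ to $\mu$ adds $\langle g,\Phi(\pi)\rangle$ to the risk, where $\Phi(\pi)=\int\mathbf b\,\pi\,d\lambda$.

**Definition 5.2 (Pairing).** A *pairing* for $S$ with probe $\mathbf b$ consists of maps $\phi,\psi:S\to\mathbb R^m$ and $\xi:S\to L_2(\lambda)$ such that, for all $\pi,\pi'\in S$,
$$H(\pi,\pi')^2\le\big\langle\phi(\pi)-\phi(\pi'),\,\psi(\pi)-\psi(\pi')\big\rangle+\|\xi(\pi)-\xi(\pi')\|^2.\tag{2}$$
Its *cost* at sample size $n$ is $a_n=w(\psi)+\sqrt n\,w(\xi)+2n\,w(\Phi-\phi)$.

Pairings arise from the inequality
$$(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2,\tag{3}$$
which is Cauchy–Schwarz applied to $\int_y^x v^{-1/2}dv$. One should think of $\psi(\pi)$ as the coordinates of $\log\pi$.

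**Theorem 5.3 (Master theorem).**

(a) Given a pairing, for all $\mu_0\in\mathbb B$ and $\sigma\in(0,1]$,
$$n\,\mathbb E\,\mathcal W_n(S,\mu_0+\sigma G)\le a_n/\sigma.$$

(b) Let $\kappa\ge0$. Suppose that for each $n=2^k$ there is a pairing with $\sup_z|\mathbf b(z)|\le1$ and cost $a_n=\widetilde O(n^\kappa)$. Then $\mathcal C_T(S,\mu)=\widetilde O(T^\kappa)$ for all $\mu$ outside a shy set.

*Proof.* (a) We use the noncentered Sudakov–Fernique inequality (Vitale, 2000; Chatterjee, 2005). If Gaussian vectors $U$ and $V$ have equal means and $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(V_i-V_j)$ for all $i,j$, then $\mathbb E\max U\le\mathbb E\max V$.

With $W$ independent of $g$, take
$$U_\pi=-R_{\mu_0}(\pi)-\sigma\langle g,\phi(\pi)\rangle+\frac{W(\sqrt\pi)}{\sqrt n},$$
$$V_\pi=-R_{\mu_0}(\pi)-\Big\langle g,\ \sigma\phi(\pi)+\frac{\psi(\pi)}{2\sigma n}\Big\rangle+\frac{W(\xi(\pi))}{\sqrt n}.$$
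Expanding the square, the variance of $V_\pi-V_{\pi'}$ is at least $\sigma^2|\phi(\pi)-\phi(\pi')|^2$ plus $1/n$ times the right side of (2). So the comparison applies.

Write $F(\phi)=\mathbb E\sup_\pi\{-R_{\mu_0}(\pi)-\sigma\langle g,\phi(\pi)\rangle\}$. By subadditivity of suprema,
$$\mathbb E\mathcal W_n+F(\Phi)\le\mathbb E\sup U+\sigma w(\Phi-\phi)\le F(\phi)+\frac{w(\psi)}{2\sigma n}+\frac{w(\xi)}{\sqrt n}+\sigma w(\Phi-\phi).$$
Since $F(\phi)\le F(\Phi)+\sigma w(\Phi-\phi)$ and $F(\Phi)$ is finite, (a) follows.

(b) Let $G_k$, $k\ge0$, be independent random functions associated with the probes for $n=2^k$. Let $\tilde G_k$ be $G_k$ clipped to $[-2(k+1),2(k+1)]$, and put
$$G=\sum_k(k+1)^{-3}\tilde G_k .$$
The series converges uniformly, and each term is a continuous image of a finite-dimensional Gaussian. Hence $G$ lies in a separable closed subspace of $\mathbb B$ and is tight.

Each $G_k(z)$ has variance at most $1$, so $\mathbb E|G_k(z)-\tilde G_k(z)|\le2^{-k}$. Condition on all terms but the $k$th and absorb them into $\mu_0$. By (a) and the continuity of $\mathcal W_n$ in $\mu$, for $n=2^k$,
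$$n\,\mathbb E\,\mathcal W_n(S,\mu_0+G)\le(k+1)^3a_n+2\int\bar\pi\,d\lambda .$$
Therefore, for every $\mu_0$, the Borel function
$$\mu\mapsto\sum_{k}\frac{2^k\,\mathcal W_{2^k}(S,\mu)}{(k+1)^5(1+a_{2^k})}$$
has finite expectation at $\mu_0+G$. It is thus infinite only on a shy set. Wherever it is finite, (1) gives the claim. ∎

The gain comes from the cross term in the variance of $V$. Once the environment is random, sampling noise of size $n^{-1/2}$ is dominated by a displacement of size $n^{-1}$.

## 6 Regret analysis

We first bound the regret by the effective dimension in every environment, and then construct pairings.

### 6.1 Regret control via the effective dimension

**Proposition 6.1.** Assume Condition 4.1, and let $\Gamma_i=\inf_{\Pi_i}R_\mu-\inf_\Pi R_\mu$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,
$$\mathrm{Regret}_T=\widetilde O\Big(\sum_i\mathcal C_T(\Pi_i,\mu)+T^{1-1/(p\vee1)}+\sum_{i:\Gamma_i>0}\Gamma_i^{-1}\Big).$$
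The hidden factors do not depend on the environment.

**Proposition 6.2.** There is a universal $C$ such that, for every class and environment, Algorithm 2 satisfies with probability at least $1-\delta$
$$\mathrm{Regret}_T\le C\Lambda^4\,\mathcal C_T(\operatorname{conv}\Pi,\mu).$$
Under the hypotheses of Theorem 4.7(b), on the same event, $\mathrm{Regret}_T=\widetilde O(\mathcal C_T(\Pi,\mu))$.

These are proved in Appendices A and B. For a $K$-armed bandit with a unique best arm and gaps $\Delta_a$, the effective dimension is $O(\min\{\sqrt{KT},\sum_{\Delta_a>0}\Delta_a^{-1}\})$. So Proposition 6.2 recovers both classical bounds up to logarithms.

Its key step is the following lemma. One exploration policy suffices to make importance weighting as accurate as Hellinger geometry suggests.

**Lemma 6.3 (Design).** For every nonempty $S\subset S_0$,
$$\min_{q\in\operatorname{conv}S}w\big(S/\sqrt{q+\gamma}\big)\le2e\Lambda\,w\big(\sqrt{\operatorname{conv}S}\big)+1/T.$$

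### 6.2 A pairing for logit classes

Raising $\tau$ to $2-p$ does not change $\kappa$, so assume $\tau\ge2-p$. Fix $n$, and let $\epsilon_j=2^{-j}$ and $J=\lceil\tau^{-1}\log_2n\rceil$.

**Lemma 6.4.** Assume Condition 4.1. Let $V_0\subset\dots\subset V_J$ be subspaces of $\mathbb B$, with $V_j$ within $\epsilon_j$ of every $f\in\mathcal F$. Suppose every $v\in V_j$ can be written as $\langle c,\mathbf b\rangle$ with $|c|\le A\epsilon_j^{-\tau/2}\|v\|_\infty$, where $A\ge1$. Then each $\Pi_i$ has a pairing with probe $\mathbf b$ and cost $\widetilde O(An^\kappa)$.

*Proof.* Fix one logit $f$ for each policy. Choose $u_j(f)\in V_j$ within $2\epsilon_j$ of $f$, depending on $f$ only through a nearest point in a minimal $\epsilon_j$-net. Put $u_{-1}=0$.

The increment $u_j-u_{j-1}\in V_j$ has sup-norm $O(\epsilon_j)$ and takes $\exp\widetilde O(\epsilon_j^{-p})$ values. Let $c_j(f)$ be its coefficient vector, so that $|c_j|=O(A\epsilon_j^{1-\tau/2})$. Define
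$$\phi=\Phi,\qquad\psi(\pi_f)=\sum_{j\le J}c_j(f),\qquad\xi(\pi_f)=e^B\sqrt{\rho_i}\,\big(f-u_J(f)\big).$$

Let $\pi=\pi_f$ and $\pi'=\pi_{f'}$. Functions of $x$ alone integrate to zero against $\pi-\pi'$, so (3) gives $4H^2\le\int(\pi-\pi')(f-f')\,d\lambda$. Split $f=u_J+(f-u_J)$.

- The first part contributes exactly the inner product in (2).
- Since $\pi,\pi'\le e^{2B}\rho_i$, the second contributes at most $2H\|\xi(\pi)-\xi(\pi')\|\le H^2+\|\xi(\pi)-\xi(\pi')\|^2$.

This proves (2). The Gaussian maximal inequality gives
$$w(\psi)\le\sum_{j\le J}\widetilde O\big(A\epsilon_j^{1-\tau/2-p/2}\big)=\widetilde O(An^\kappa).$$
The functions $f-u_J(f)$ have sup-norm at most $2\epsilon_J$, and their entropy at scale $v\le2\epsilon_J$ is $\widetilde O(v^{-p})$. Dudley's integral gives $\sqrt n\,w(\xi)=\widetilde O(\sqrt n\,\epsilon_J^{1-p/2})=\widetilde O(n^\kappa)$. ∎

*Proof of Theorem 4.3.* Partial sums of the spaces in Condition 4.2 give nested spaces $V_j$ of dimension $m_j=\widetilde O(\epsilon_j^{-\tau})$. By John's theorem, $V_j$ has a basis $\mathbf b^j$ with
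$$\|\langle c,\mathbf b^j\rangle\|_\infty\le|c|\le\sqrt{m_j}\,\|\langle c,\mathbf b^j\rangle\|_\infty\quad\text{for all }c .$$
The first inequality says that $|\mathbf b^j(z)|\le1$. Concatenate these bases and divide by $\sqrt{J+1}$. The resulting probe has $|\mathbf b|\le1$ and satisfies Lemma 6.4 with $A=\widetilde O(1)$.

By Theorem 5.3(b), outside a shy set $\mathcal C_T(\Pi_i,\mu)=\widetilde O(T^\kappa)$ for all $i$. Since $\tau\ge p$, we have $\kappa\ge1-1/(p\vee1)$. Proposition 6.1 finishes the proof. ∎

*Proof of Theorem 4.5.* The reproducing kernel Hilbert space $\mathbb H$ of $G$ is a product of Sobolev spaces of order $r+d/2$ (van der Vaart and van Zanten, 2011). Let $V_j$ consist of tensor-product splines of sufficiently high order, on a dyadic grid of mesh $h\asymp\epsilon_j^{1/s}$. The Jackson and Bernstein inequalities for splines (Schumaker, 2007) give approximation error $O(h^s)$ on $\mathcal F$, and $\|v\|_{\mathbb H}\lesssim h^{-r-d/2}\|v\|_\infty$ on $V_j$.

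Let $\mathbf b$ be an $\mathbb H$-orthonormal basis of $V_J$. Lemma 6.4 applies with $A=O(1)$, $p=d/s$ and $\tau=\max\{(2r+d)/s,\,2-p\}$. For these values $\kappa=(r+d-s)_+/(2r+d)$.

We can write $G=\langle g,\mathbf b\rangle+G'$ with $G'$ independent of $g$. Absorb $\sigma G'$ into $\mu_0$, and combine Theorem 5.3(a), (1) and Proposition 6.1. ∎

### 6.3 Pairings without overlap

*Proof of Theorem 4.7(a).* Let $S=\operatorname{conv}\Pi$. It has the same thickness as $\Pi$, so its sup-norm entropy at scale $u$ is $\widetilde O(u^{-\tau})$.

Given $\epsilon\le1$, take a space $V$ of dimension $m=m(\epsilon/2,\Pi)$ within $\epsilon/2$ of $S$. Choose $v_\pi\in V$ with $\|v_\pi-\pi\|_\infty\le\epsilon$, depending on $\pi$ only through a nearest point in a minimal $\epsilon/2$-net.

By Lewis (1978), the image of $V$ in $L_1(\lambda)$ has a basis $\boldsymbol\ell$ with $\int\boldsymbol\ell\boldsymbol\ell^\top/|\boldsymbol\ell|\,d\lambda=I$, where $0/0=0$. Taking traces gives $\int|\boldsymbol\ell|\,d\lambda\le m$. Set $\mathbf b=\boldsymbol\ell/|\boldsymbol\ell|$ and
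$$\phi(\pi)=\int\mathbf b\,v_\pi\,d\lambda,\qquad\psi(\pi)=\int\boldsymbol\ell\log(v_\pi+2\epsilon)\,d\lambda,\qquad\xi(\pi)=\sqrt2\big(\sqrt\pi-\sqrt{v_\pi+2\epsilon}\big).$$

Then $v_\pi=\langle\phi(\pi),\boldsymbol\ell\rangle$ almost everywhere. By (3), the inner product in (2) is at least $4\|\sqrt{v_\pi+2\epsilon}-\sqrt{v_{\pi'}+2\epsilon}\|^2$, and (2) follows from the triangle inequality. Also
$$w(\psi)\le\log(4/\epsilon)\,\mathbb E\!\int|\langle g,\boldsymbol\ell\rangle|\,d\lambda\le m\log(4/\epsilon),\qquad w(\Phi-\phi)\le\epsilon\,\mathbb E\!\int|G|\,d\lambda\le K\epsilon .$$

Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, the range of $\xi$ has sup-norm radius $O(\sqrt\epsilon)$ and entropy $\widetilde O(u^{-2\tau})$ at smaller scales $u$. As $\tau<1$, Dudley's integral gives $w(\xi)=\widetilde O(\epsilon^{(1-\tau)/2})$.

With $\epsilon=n^{-1/(1+\tau)}$ the cost is $\widetilde O(n^{\tau/(1+\tau)})$. Apply Theorem 5.3(b) and Proposition 6.2. The lower bound is proved in Appendix C. ∎

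*Proof of Theorem 4.7(b).* Here $\sqrt\pi=\pi$ and $H^2$ is the $L_1$ distance. Let $\pi_1,\dots,\pi_m$ be an $\epsilon$-net of $\Pi$ in $L_2(\lambda)$, with $m=\widetilde O(\epsilon^{-2D})$, and let $\pi_{i(\pi)}$ be a net point nearest to $\pi$. Take
$$\mathbf b=(\pi_1,\dots,\pi_m)/\sqrt m,\qquad\phi=\Phi,\qquad\xi(\pi)=\pi-\pi_{i(\pi)},$$
and let $\psi(\pi)$ be $2\sqrt m$ times the $i(\pi)$th coordinate vector.

The inner product in (2) equals
$$2H^2-2\langle\pi-\pi',\xi(\pi)-\xi(\pi')\rangle\ge H^2-\|\xi(\pi)-\xi(\pi')\|^2,$$
so (2) holds. We have $w(\psi)=\widetilde O(\epsilon^{-D})$, and $w(\xi)=\widetilde O(\epsilon)$ by Dudley's integral. With $\epsilon=n^{-1/(2D+2)}$, Theorem 5.3(b) gives
$$\mathcal C_T(\Pi,\mu)=\widetilde O\big(T^{D/(2D+2)}\big)\quad\text{outside a shy set.}\tag{4}$$
So far we have not used $\theta$. Now apply Proposition 6.2. ∎

*Proof of Corollary 4.6.* Suppose $\mathcal C_T(\Pi,\mu)=\widetilde O(T^\kappa)$, and let $\kappa<\kappa'<1/2$. Lemma 5.1 with $S'=\{\pi,\pi^\star\}$ gives
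$$H(\pi,\pi^\star)\lesssim\sqrt n\,\big(n^{\kappa'-1}+\Delta(\pi)\big)\quad\text{for all }n\ge1.$$
Take $n=\Delta(\pi)^{-1/(1-\kappa')}$, or let $n\to\infty$ if $\Delta(\pi)=0$. This yields $H^2\lesssim\Delta(\pi)^{(1-2\kappa')/(1-\kappa')}$.

In (a) the left side is at most $4e^{4B}H^2$. In (b) it is $H^2/2$, and we use (4). ∎

## 7 Conclusion

For the usual smooth policy classes, $\sqrt T$ regret is confined to a null set of environments. The best generic exponent that entropy and thickness can guarantee is $(\frac12-\frac{2-p}{2\tau})_+$, and plain importance-weighted minimization attains it.

These guarantees complement those under the HEB, which are uniform over the environments that satisfy it. Our almost-everywhere constants depend on the environment, although Theorem 4.5 controls them on average. Our lower bounds concern the hardest class with given exponents, so a particular class may do better, and we do not claim that Theorem 4.7(b) is sharp. It remains open whether Algorithm 2 can be made oracle-efficient and independent of $P_X$.

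## Appendix

Appendix A analyzes Algorithm 1. Appendix B proves the design lemma and analyzes Algorithm 2. Appendix C proves the lower bounds.

We use three chaining facts. For a finite metric space $(S,d)$, let
$$\gamma_\alpha(S,d)=\inf\ \sup_{x\in S}\ \sum_{j\ge0}2^{j/\alpha}d(x,Q_j),$$
where the infimum is over subsets $Q_j$ with $|Q_0|=1$ and $|Q_j|\le2^{2^j}$.

- $\gamma_\alpha(S,d)\lesssim\int_0^\infty(\log N(v,S,d))^{1/\alpha}dv$ (Talagrand, 2014).
- In a Hilbert space, $\gamma_2(S)\lesssim w(S)$. This is the majorizing measure theorem (Talagrand, 2014).
- Suppose $\Pr\big(|Z_x-Z_y|>\sqrt u\,d_2(x,y)+u\,d_1(x,y)\big)\le2e^{-u}$ for all $x,y$ and $u\ge0$. Then for $L\ge1$, with probability at least $1-e^{-L}$ (Dirksen, 2015, Theorem 3.5),
$$\max_{x,y}|Z_x-Z_y|\lesssim\gamma_2(S,d_2)+\gamma_1(S,d_1)+\sqrt L\operatorname{diam}_{d_2}S+L\operatorname{diam}_{d_1}S.\tag{5}$$

### A Proof of Proposition 6.1

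Fix a phase, with $n=2^k$ and $L=L_k$, and an active component $i$. Condition on the past, so that the data are i.i.d. under a policy $q\in\Pi_i$. For $\pi_f,\pi_{f'}\in\Pi_i$,
$$\frac{\pi_f}q\le e^{4B},\qquad\Big|\frac{\pi_f-\pi_{f'}}q\Big|\le2e^{4B}\|f-f'\|_\infty,\qquad\int\frac{(\pi_f-\pi_{f'})^2}q\,d\lambda\le4e^{4B}H^2.$$

**Choice among components.** The entropy integral of $\mathcal F$ converges because $p<2$. By Hoeffding's inequality and (5) with $d_1=0$, there is $c=c(\mathcal F)$ such that
$$\big|\hat v_i-\inf_{\Pi_i}R_\mu\big|\le c\sqrt{L/n}$$
with probability at least $1-e^{-L}$. On these events a component with $\Gamma_i=0$ is never removed, and any other is removed once $4c\sqrt{L/n}<\Gamma_i$. The gap $\Gamma_i>0$ therefore contributes $\widetilde O(1/\Gamma_i)$ to the regret.

**Excess risk within a component.** Let $\Delta$ be the excess risk within $\Pi_i$. Put $S(u)=\{\Delta\le u\}$, $\mathcal C=\mathcal C_n(\Pi_i,\mu)$ and $\eta=n^{-1/(p\vee1)}$. Take a minimal $\eta$-net $S'\subset S(u)$ for the sup-norm of the logits. The entropy integral gives $\gamma_1(S',\|\cdot\|_\infty)=\widetilde O(1+\eta^{1-p})=\widetilde O(n\eta)$.

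By Bernstein's inequality, (5) applies to $Z=\widehat R_i-R_\mu$ on $S'$, with $d_2\asymp H/\sqrt n$ and $d_1\asymp\|f-f'\|_\infty/n$. Passing from $S'$ to $S(u)$ costs $O(\eta)$. For $\mathcal C/n\le u\le1$, Lemma 5.1 then shows that, with probability at least $1-e^{-L}$,
$$\sup_{\pi,\pi'\in S(u)}|Z_\pi-Z_{\pi'}|\lesssim\sqrt{Lu\,\mathcal C/n}+L\,\widetilde O(\eta).$$
This bound is at most $u/4$ for all $u\ge u_0$, where $u_0=\widetilde O(\mathcal C/n+\eta)$ and $u_0\ge4\mathcal C/n$.

Take a union bound over the at most $k+1$ dyadic values $u\in[u_0,1]$. Suppose the new policy had $\Delta(\hat\pi_i)\in(u/2,u]$ for one of them. Then $R_\mu(\hat\pi_i)-R_\mu(\pi')\le1/n+u/4\le u/2$ for every $\pi'\in S(u)$, which is a contradiction. Hence $\Delta(\hat\pi_i)\le u_0$.

This policy is played for at most $2n$ rounds, at a cost of $\widetilde O(\mathcal C+n\eta)$. Sum over the components and the $O(\log T)$ phases. The total failure probability is at most $\sum_kM(k+2)e^{-L_k}\le\delta$. ∎

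### B Exploration without overlap

#### B.1 Proof of Lemma 6.3

**Step 1: reductions.** Take a finite partition of $\mathcal Z$ on whose cells each $\pi\in S$ oscillates by at most $\eta$, and replace each $\pi$ by its cell averages. Hellinger distances between mixtures do not increase, so by Sudakov–Fernique the right side of the lemma does not increase. As $\eta\to0$, the width on the left converges uniformly in the mixture weights. We may therefore assume that $\mathcal Z$ is finite, with masses $\lambda_z$ summing to $K$, and that the members of $S$ are functions into $[0,1]$.

Next add $\gamma$ to every member of $S$. This again does not increase Hellinger distances. By translation invariance of the width, the left side becomes $\min_{q\in\operatorname{conv}S}w(S/\sqrt q)$. All functions now take values in $[\gamma,1+\gamma]$, and $W(h)=\sum_z\sqrt{\lambda_z}\,g_zh(z)$ for a standard Gaussian vector $g$.

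**Step 2: a fixed point.** Fix $\alpha>0$. For $q\in\operatorname{conv}S$, consider the distribution on $S$ with weights proportional to $\exp(\alpha W(\pi/\sqrt q))$. Let $\pi_g$ be its mean and $\operatorname{Var}_g$ its variance. The map $q\mapsto\mathbb E\pi_g$ is continuous, so by Brouwer's theorem we can choose $q$ with $q=\mathbb E\pi_g$.

Put $h_z(g)=\alpha\operatorname{Var}_g(\pi(z))/q(z)\in[0,\alpha/\gamma]$. Then $\partial\pi_g(z)/\partial g_z=\sqrt{\lambda_zq(z)}\,h_z(g)$, and Gaussian integration by parts gives
$$I:=\mathbb E\,W(\pi_g/\sqrt q)=\sum_z\lambda_z\,\mathbb Eh_z .$$
A Gibbs average is within $\alpha^{-1}\log|S|$ of the maximum, so $w(S/\sqrt q)\le I+\alpha^{-1}\log|S|$.

**Step 3: smoothing.** Define the Ornstein–Uhlenbeck operator
$$\mathsf UF(g)=\mathbb E_{g'}F\big(g/\Lambda+\sqrt{1-\Lambda^{-2}}\,g'\big),$$
where $g'$ is an independent copy of $g$. It preserves means and satisfies $\partial\,\mathsf UF=\Lambda^{-1}\mathsf U\,\partial F$. By hypercontractivity (Nelson, 1973), $\|\mathsf UF\|_\Lambda\le\|F\|_{1+1/\Lambda}$ in Gaussian $L_p$ norms.

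Let $\tilde\pi_g=\mathsf U\pi_g\in\operatorname{conv}S$. The function $F=\pi_g(z)/q(z)$ has mean $1$ and lies in $[0,e^\Lambda]$, so $\|F\|_{1+1/\Lambda}\le e$. By Markov's inequality,
$$\Pr\big(\tilde\pi_g(z)>e^2q(z)\big)\le e^{-\Lambda}.$$
Integrating by parts once more, and using $0\le\mathsf Uh_z\le\alpha/\gamma$,
$$w\big(\sqrt{\operatorname{conv}S}\big)\ge\mathbb E\,W\big(\sqrt{\tilde\pi_g}\big)=\frac1{2\Lambda}\sum_z\lambda_z\,\mathbb E\Bigg[\sqrt{\frac{q(z)}{\tilde\pi_g(z)}}\ \mathsf Uh_z\Bigg]\ge\frac{I-K\alpha e^{-\Lambda}/\gamma}{2e\Lambda}.$$

Combining this with Step 2,
$$w(S/\sqrt q)\le2e\Lambda\,w\big(\sqrt{\operatorname{conv}S}\big)+\frac{K\alpha e^{-\Lambda}}\gamma+\frac{\log|S|}\alpha .$$
The infimum over $\alpha$ of the last two terms is $2K\sqrt{Te^{-\Lambda}\log|S|}<1/T$. ∎

#### B.2 A chained estimator

**Lemma B.1.** Let $S$ be a finite set of policies, let $q$ be a policy, and put $\bar w=w(S/\sqrt{q+\gamma})$. There are $\pi^0\in S$ and an estimator $\widehat R$, based on $n\le T$ rounds of $q$, such that with probability at least $1-e^{-\Lambda}$,
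$$\max_{\pi\in S}\big|\widehat R(\pi)-R_\mu(\pi)+R_\mu(\pi^0)\big|\lesssim\bar w\sqrt{\Lambda/n}.$$
The implied constant is universal.

*Proof.* Let $d(\pi,\pi')=\|(\pi-\pi')/\sqrt{q+\gamma}\|$. Take sets $Q_j$ attaining $\gamma_2(S,d)\lesssim\bar w$, with $Q_j=S$ for large $j$. Let $\pi^j$ be a point of $Q_j$ nearest to $\pi$.

For a pair $(\pi,\pi')\in Q_j\times Q_{j-1}$, the variable
$$\frac{(\pi-\pi')(A\mid X)}{q(A\mid X)+\gamma}\,Y$$
has second moment at most $d(\pi,\pi')^2$. Put $\Lambda_j=2^{j+2}\Lambda$, clip the variable at $\pm d(\pi,\pi')\sqrt{n/\Lambda_j}$, and average it over the $n$ rounds.

The clipping bias is at most $d(\pi,\pi')\sqrt{\Lambda_j/n}$. By Bernstein's inequality the deviation is of the same order, except with probability $2e^{-\Lambda_j}$. There are at most $2^{2^{j+1}}$ pairs at level $j$, so all these bounds hold together with probability at least $1-e^{-\Lambda}$.

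Let $\widehat R(\pi)$ be the sum of these averages over the links $(\pi^j,\pi^{j-1})$, $j\ge1$. The errors add up to $O(\bar w\sqrt{\Lambda/n})$. The unclipped means telescope to
$$R_\mu(\pi)-R_\mu(\pi^0)-\int(\pi-\pi^0)\,\mu\,\frac{\gamma}{q+\gamma}\,d\lambda .$$
By Cauchy–Schwarz, the last integral is at most $d(\pi,\pi^0)\sqrt{K\gamma}\le3\bar w/\sqrt T$ in absolute value. ∎

#### B.3 Proof of Proposition 6.2

Replacing $\Pi$ by $S_0$ changes the regret by at most $1$ and increases either effective dimension by at most $1$. So we measure excess risk within $S_0$.

Choose $c'$ so that the error in Lemma B.1 is at most $\epsilon_k/8$. With probability at least $1-\delta$, this holds in every completed phase. By induction, a best policy of $S_0$ always survives, and $\Delta\le\epsilon_k$ on $S_k$, hence also on $\operatorname{conv}S_k$. Phase $k$ therefore costs at most $\epsilon_k\min(n_k,T)$. There are $O(\Lambda)$ phases, and the remaining rounds cost at most $1$ in total.

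Let $\mathcal C=\mathcal C_T(\operatorname{conv}S_0,\mu)$. If $\epsilon_k<\mathcal C/T$, the phase costs at most $\mathcal C$. Otherwise Lemmas 6.3 and 5.1 give $w_k\lesssim\Lambda\sqrt{\epsilon_k\mathcal C}$, so $\epsilon_kn_k\lesssim\Lambda^3\mathcal C$. This proves the first claim.

For the second, let $\mathcal C=\mathcal C_T(S_0,\mu)$ and again assume $\epsilon_k\ge\mathcal C/T$. Lemma 5.1 gives $\operatorname{diam}_{L_1}S_k\le36\epsilon_k\mathcal C$. So the set $E$ of contexts where members of $S_k$ disagree has $P_X(E)\le36\theta\epsilon_k\mathcal C$.

We now use a design of the kind in Dudík et al. (2011). Let $q$ maximize $\int_{E\times\mathcal A}\log(q+\gamma)\,d\lambda$ over $\operatorname{conv}S_k$. First-order optimality gives
$$\int_{E\times\mathcal A}\frac{\pi}{q+\gamma}\,d\lambda\le KP_X(E)\quad\text{for all }\pi\in S_k.$$
Hence $S_k/\sqrt{q+\gamma}$ has squared diameter at most $2KP_X(E)$, and $w_k^2\lesssim K\theta\epsilon_k\mathcal C\log|S_0|$. Since $\log|S_0|=O(\log T)$, we get $\epsilon_kn_k=\widetilde O(\mathcal C)$. ∎

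### C Lower bounds

We prove Theorem 4.4 and the last claim of Theorem 4.7 together.

**Common setup.** The actions are $0$ and $1$. The context space is a disjoint union of finite regions $j\ge1$, with masses $\omega_j=2^{-j}$ and scales $\epsilon_j=2^{-2^j}$. Region $j$ consists of $k_j$ blocks of equal mass. A policy selects one *option* in each block, and all combinations are allowed. Excess risk is therefore a sum of nonnegative contributions from the blocks.

Suppose the set in the definition of unavoidability were shy, with witness $G$. By tightness, some ball of radius $\eta=2^{-8}$ has positive probability. Conditioning on this ball and subtracting its center, we may assume $\|G\|_\infty\le\eta$.

Give each block an independent uniform sign, and collect the signs in $\zeta$. We use the means $\mu_\zeta+G$, where
$$\mu_\zeta(x,0)=-\tfrac12,\qquad\mu_\zeta(x,1)=-\tfrac12-a_\zeta(x),\qquad|a_\zeta|\le\tfrac14 .$$
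In this range, the KL divergence between two Bernoulli losses is at most $6$ times the squared difference of their means. Put $a_G=G(\cdot,0)-G(\cdot,1)$.

**The class for Theorem 4.4.** Let $k_j=\lceil\epsilon_j^{-p}\rceil$. Each block has $s_j$ equally likely points, where $s_j\ge2$ is a power of two and $s_j\asymp\epsilon_j^{p-\tau}$. Its options are $\pi(1\mid x)=\frac12+\epsilon_jh(x)$, where $h$ ranges over the $s_j$ Walsh functions of the block.

On region $j$, the logits $\log(2\pi)$ are at most $4\epsilon_j$ in absolute value. At accuracy $\epsilon$, only regions with $4\epsilon_j>\epsilon$ matter. Summing $k_j\log s_j$ and $2k_js_j$ over these regions verifies Conditions 4.1 and 4.2.

Fix a block, and let $c_h$ be the average of $a_Gh$ over it. By Parseval, $\sum_hc_h^2\le4\eta^2$. Hence there are distinct $h,h'$, depending only on the law of $G$, with $\mathbb E(c_h-c_{h'})^2\le16\eta^2/s_j$. Put $d_j=1/(16\sqrt{s_j})$. On this block, whose sign is $\pm$, set
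$$a_\zeta=\tfrac18(h+h')\pm d_j(h-h').$$

Call the block *good* if $|c_h-c_{h'}|\le d_j$. By Markov's inequality this fails with probability at most $1/16$. Call an option *wrong* unless it is $h$ when the sign is $+$, or $h'$ when the sign is $-$. In a good block, every wrong option adds at least $\omega_j\epsilon_jd_j/k_j$ to the excess risk.

Flipping the sign changes the mean by at most $4d_j$, and only on this block. Over $T_j=\lfloor k_js_j/(8\omega_j)\rfloor$ rounds, the KL divergence between the two histories is at most $96\,d_j^2T_j\omega_j/k_j\le3/64$.

For the second claim of Theorem 4.4, take $k_j=1$ and $s_j\asymp\exp(\epsilon_j^{-p})$ instead. Condition 4.1 still holds, and the rest is unchanged.

**The class for Theorem 4.7.** Let $k_j=\lceil\epsilon_j^{-\tau}\rceil$. Each block is a single point, with options $\pi(1\mid x)\in\{0,\epsilon_j\}$. Then $m(\epsilon,\Pi)=O(\epsilon^{-\tau})$.

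Set $a_\zeta=\pm\frac14$ according to the sign, call every block good, and call the option with the larger risk wrong. A wrong option costs at least $\omega_j\epsilon_j/(8k_j)$. In each round, action $1$ is played at a given point with probability at most $\omega_j\epsilon_j/k_j$. So over $T_j=\lfloor k_j/(32\omega_j\epsilon_j)\rfloor$ rounds, flipping one sign again gives KL divergence at most $3/64$.

**Conclusion.** Run the learner with horizon $T_j$. Condition on $G$ and on all signs but one. By Pinsker's inequality, the two histories are within $1/4$ in total variation. So in each round the learner's option in that block is wrong with probability at least $3/8$.

Let $Z_j(\zeta,G)\in[0,1]$ be the conditional expected fraction of pairs (round, block of region $j$) for which the block is good and the option is wrong. For all large $j$ we have $\mathbb EZ_j\ge3/8-1/16>1/4$. By the reverse Fatou lemma and Fubini's theorem, there is a fixed $\zeta$ for which $\limsup_jZ_j>0$ with positive probability over $G$.

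Under $\mu_\zeta+G$, the expected regret at horizon $T_j$ is at least a constant times $Z_j$ times
$$\epsilon_jk_j\sqrt{s_j}=T_j^{\kappa-o(1)},\qquad\epsilon_j\sqrt{s_j}=T_j^{1/2-o(1)},\qquad\text{or}\qquad k_j=T_j^{\tau/(1+\tau)-o(1)},$$
in the three constructions respectively. So with positive probability $\mu_\zeta+G$ lies in the set that was supposed to be shy, contradicting the choice of $G$. ∎
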